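# Can More Compute Be Made Harmless? The Price of Monotone Scaling in Inference-Time Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang et al. (2025) showed that a reward model with root-mean-square error $\varepsilon$ suffices for the optimal regret $\varepsilon\sqrt C$ against comparators of coverage $C$, using $\widetilde O(\sqrt C/\varepsilon)$ queries. Their regret *bound* does not worsen as the budget $N$ grows. We ask whether the *true reward* can be given the same protection.

Call a scheme $h$-monotone if raising its budget never lowers its expected true reward by more than $h$. For rewards in $[0,1]$, a known error bound $\varepsilon$, a hard budget $N$, $C\ge2$ and $0<h\le\varepsilon\sqrt C<1$, we prove that the minimax regret of $h$-monotone schemes is, up to universal constants,
$$\min\Big\{1,\ \min_{k\in\mathbb N}\big(C\max\{k/N,\ \varepsilon^2h^{-1/k}\}\big)^{\frac{k}{2k-1}}\Big\}.$$

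1. The lower bound applies to every algorithm that never falls more than $h$ below the base policy. Exact monotonicity forces constant worst-case regret at every finite budget. For fixed $C$, optimal regret with $h=o(\varepsilon)$ needs $\varepsilon^{-2+o(1)}$ queries rather than about $\varepsilon^{-1}$.
2. The upper bound is attained at all budgets by one scheme, which does not need to know $C$.

## 1 Introduction

Drawing more candidates and ranking them with a learned reward model can make a language model's answers worse (Gao et al., 2023). Huang et al. (2025) analyzed this effect and proposed `InferenceTimePessimism`, which they call *scaling-monotonic*. They mean that its regret bound holds for all sufficiently large budgets, and they note that its actual performance may still decline.

Such a decline can be as large as the regret bound, and it can take the algorithm below the base policy. Someone deciding whether to buy more compute would like a stronger promise: spending more will cost almost nothing in quality. We determine the price of that promise.

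**Our framework.** We keep the query model of Huang et al. and add one requirement.

> **Monotone inference-time alignment.** Given an error bound $\varepsilon$ and a tolerance $h$, ensure that no increase of the budget lowers the expected true reward by more than $h$, for any true reward consistent with the error bound.

We study two questions.

- **Q1: Regret.** Is the optimal regret compatible with this requirement?
- **Q2: Compute.** How many queries does it take to have both?

### 1.1 Contributions

Rewards lie in $[0,1]$, budgets are hard caps, and $\eta:=\varepsilon\sqrt C$.

**Monotonicity is statistically free (Section 2).** If the distribution of proxy scores is known, one can move from the base policy to a policy of regret $3\eta$ without ever lowering the true reward.

**A ladder of lower bounds (Section 3).** With finitely many queries this fails. For $C\ge2$ and $0<h\le\eta<1$, the minimax rate is at most $\delta<1$ exactly when some row of the following table is satisfied.

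| Order | Tolerance | Budget |
|---|---|---|
| $1$ | $h\ge\eta^2/\delta$ | $N\ge C/\delta$ |
| $2$ | $h\ge\eta^4/\delta^3$ | $N\ge2C/\delta^{3/2}$ |
| $k$ | $h\ge\eta^{2k}/\delta^{2k-1}$ | $N\ge kC/\delta^{2-1/k}$ |

The budget of Huang et al. corresponds to the first row. When $\delta\asymp\eta$, shrinking $h$ by a large constant factor changes the *exponent* of the query complexity.

**An optimal algorithm (Section 4).** `CorroboratedPessimism` takes only $\varepsilon$ and $h$ as parameters. It is $h$-monotone and matches the lower bound throughout this range.

### 1.2 Related Work

We take the framework, the $\chi^2$-regularized policies and the rejection rule from Huang et al. (2025). Di et al. (2025) formalize scaling-monotonicity as small regret for all large $N$ and small $\varepsilon$. Sriraman and Block (2026) give a win-rate guarantee that does not decay with $N$. These results bound regret at each budget, whereas we also compare the rewards at different budgets. Khalaf et al. (2025) and arXiv:2612.37479 study the rise and fall of the reward curves of specific methods such as Best-of-$N$. We know of no earlier bound on the query cost of preventing the fall.

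Improving on a baseline is the subject of safe policy improvement (Thomas et al., 2015; Petrik et al., 2016), from which we borrow the idea of testing before updating. Laidlaw et al. (2025) use $\chi^2$ regularization to guarantee improvement over a base policy, and Proposition 2.2 is in the same spirit.

Our lower bound uses the fact that a bounded number of coin flips yields a polynomial in the coin's bias. This is standard in work on Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005).

## 2 A Framework for Monotone Scaling

We fix a prompt and omit it. An *instance* consists of a base policy $\pi_{\rm ref}$ on a countable set, a reward model $\hat r$ and a true reward $r^\star$. Both rewards take values in $[0,1]$, and
$$\mathbb E_{\pi_{\rm ref}}(\hat r-r^\star)^2\le\varepsilon^2$$
for a known $\varepsilon>0$. Write $J(\pi)=\mathbb E_\pi r^\star$ and $\mathcal C^\pi=\mathbb E_\pi[\pi/\pi_{\rm ref}]$. The regret of $\pi$ against a comparator $\pi^\star$ is $J(\pi^\star)-J(\pi)$.

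A *query* draws $y\sim\pi_{\rm ref}$ and reveals $\hat r(y)$ and $\pi_{\rm ref}(y)$. A *scheme* specifies, for each $N\ge1$, an algorithm that always makes at most $N$ queries. Its output law is $\hat\pi_N$. With one query it returns its only sample, so $\hat\pi_1=\pi_{\rm ref}$.

**Definition 2.1.** A scheme is *$h$-monotone* if $J(\hat\pi_{N'})\ge J(\hat\pi_N)-h$ for every instance and all $N\le N'$. An algorithm with output law $\hat\pi$ is *$h$-harmless* if $J(\hat\pi)\ge J(\pi_{\rm ref})-h$ for every instance.

An $h$-monotone scheme is $h$-harmless at every budget.

### 2.1 A Skyline: Monotonicity with Known Score Distribution

For $a>0$, the $\chi^2$-regularized policy with coefficient $1/a$ is
$$\pi_a(y)=a\,(\hat r(y)-\lambda_a)_+\,\pi_{\rm ref}(y),$$
where the *threshold* $\lambda_a$ normalizes it. We call $a$ the *amplitude*, and set $\pi_0=\pi_{\rm ref}$ and $\lambda_0=-\infty$.

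A fixed amplitude can be harmful. Take $\pi_{\rm ref}(S)=\varepsilon^2$, $\hat r=(1+\mathbf 1_S)/2$ and $r^\star=(1-\mathbf 1_S)/2$. For $\eta<1$, the choice $a=\sqrt C/\varepsilon$ of Huang et al. gives $J(\pi_a)=J(\pi_{\rm ref})-\eta(1-\varepsilon^2)/4$.

The safe amplitude depends on how much the scores above the threshold still vary. Define
$$V(a)=\min_{m\in\mathbb R}\mathbb E_{\pi_{\rm ref}}\big[(\hat r-m)^2\mathbf 1\{\hat r>\lambda_a\}\big],\qquad a_\varepsilon=\inf\{a>0:V(a)<\varepsilon^2\}.$$

**Proposition 2.2.** On every instance, $J(\pi_a)$ is nondecreasing on $[0,a_\varepsilon]$. Moreover, $J(\pi^\star)-J(\pi_{a_\varepsilon})\le3\varepsilon\sqrt{\mathcal C^{\pi^\star}}$ for every $\pi^\star$.

**Additional notation.** We write $\lesssim$ for inequality up to a universal constant, and set
$$p_k=\max\{k/N,\ \varepsilon^2h^{-1/k}\},\qquad\delta_k=(Cp_k)^{\frac k{2k-1}},\qquad\Delta=\min\{1,\delta_1,\delta_2,\dots\}.$$

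## 3 Understanding Monotone Scaling: Lower Bounds

**Theorem 3.1 (Lower bound).** Let $C\ge2$, $0<h\le\eta<1$ and $N\ge1$. For every $h$-harmless algorithm that evaluates $\hat r$ on at most $N$ responses, there are an instance and a comparator with $\mathcal C^{\pi^\star}\le C$ for which the regret is $\gtrsim\Delta$. This holds even if the algorithm knows $\pi_{\rm ref}$, chooses its evaluations adaptively and may return any response.

For intuition, suppose a set of mass $p$ has high scores. If $p\le\varepsilon^2$, these scores may be pure error, so the algorithm can favor the set with probability only about $h$. If $p=\delta^2/C$ and the scores are correct, a comparator gains about $\delta$, so the algorithm must favor the set with probability about $\delta$.

A rule that acts after seeing $k$ members of the set is $(\delta/\eta)^{2k}$ times more likely to act in the second case. This gives the tolerance column of the table. Seeing $k$ members has probability roughly $(Np/k)^k$, which gives the budget column.

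**Corollary 3.2.** Fix $C\ge2$. If $\eta<1$, every $0$-harmless algorithm with a finite budget has worst-case regret $\gtrsim1$.

Next fix $K$, let $\varepsilon\to0$, and consider $h$-harmless algorithms with $h>0$, budget $N$ and worst-case regret at most $K\eta$.

1. If $N=o(\varepsilon^{-3/2})$, then $h=\Omega(\varepsilon)$.
2. If $h=o(\varepsilon)$, then $N\ge\varepsilon^{-2+o(1)}$.
3. If $h\le\varepsilon^2$, then $N=\Omega(\varepsilon^{-2}\log(1/h))$.

By part 1, any algorithm with the regret and budget of `InferenceTimePessimism` sometimes loses to the base policy by a constant fraction of its regret bound.

**Remark 3.3 (Proof technique).** An algorithm could favor the set on some samples and avoid it on others, so that the harm cancels in expectation. A bound on testing error does not exclude this. We instead extrapolate the algorithm's net preference for the set, which is a polynomial in $p$.

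## 4 An Optimal Algorithm: Corroborated Pessimism

### 4.1 The Corroborated Pessimism Algorithm

The algorithm samples exactly from $\pi_A$ for a random amplitude $A$. It raises $A$ only as far as independent batches corroborate that the remaining scores vary.

**Algorithm 1: `Stage`$(b,k)$**, with batch size $b\ge2$, order $k\ge1$ and $j=k-1$.

1. Draw $2j$ test batches of $b$ responses each. For batch $l$, let
$$Q_l(\lambda)=\min_m\sum_{y\text{ in batch }l}(\hat r(y)-m)^2\,\mathbf 1\{\hat r(y)>\lambda\}.$$
Let $\Pi(\lambda)$ be the product of the $j$ largest values of $\min\{Q_l(\lambda),1\}$. If $j=0$, set $\Pi\equiv1$.
2. Draw candidates $y_1,\dots,y_b$ and independent uniforms $\xi_i\in(0,1)$. Set $Z_i=1-(1-\hat r(y_i))/\xi_i$ and $n(\lambda)=\#\{i:Z_i>\lambda\}$.
3. Call $\lambda<1$ *admissible* if $n(\lambda)\ge2$ and $(1-\lambda)\,n(\lambda)\,\Pi(\lambda)\ge2$. Let $\Lambda$ be the supremum of the admissible values, or $-\infty$ if there are none.
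4. Return $\Lambda$ and a uniformly random candidate with $Z_i>\Lambda$.

The event $Z_i>\lambda$ is acceptance in rejection sampling at threshold $\lambda$. A stage uses $(2k-1)b$ queries.

**Algorithm 2: `CorroboratedPessimism`$(\varepsilon,h)$** with budget $N$.

1. Draw one response and give it threshold $-\infty$.
2. For $b=2,4,8,\dots$ with $8b\varepsilon^2<1$, let $k(b)$ be the least $k\ge1$ with $(8b\varepsilon^2)^k\le h$. Run `Stage`$(b,k(b))$ on fresh samples. Stop before the first stage that would exceed the budget.
3. Return the response with the largest threshold, breaking ties by stage.

### 4.2 Theoretical Guarantees

**Theorem 4.1 (Upper bound).** For every $\varepsilon>0$ and $h\in(0,1)$, `CorroboratedPessimism` is $h$-monotone. For every instance, every $N$, every $C\ge1$ with $h\le\varepsilon\sqrt C$, and every comparator with $\mathcal C^{\pi^\star}\le C$,
$$J(\pi^\star)-J(\hat\pi_N)\lesssim\Delta.$$

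With Theorem 3.1, this shows that monotonicity across all budgets costs only a constant factor more regret than harmlessness at a single budget.

**The ends of the ladder.** Taking $h=\eta<1$ and $k=1$ gives regret $\lesssim\eta+C/N$. This recovers the guarantee of Huang et al. without the logarithm in the budget. For any $0<h\le\eta<1$, taking $k=\lceil\ln(1/h)\rceil$ shows that $k/\varepsilon^2$ queries give regret $\lesssim\eta$. Part 3 of Corollary 3.2 is therefore tight for large $K$.

**Overview of analysis.** True reward can fall only beyond $a_\varepsilon$, and there its slope is at least $-\varepsilon^2/4$. The product $\Pi$ makes the expected overshoot small, which gives monotonicity.

The regret bound is harder. When rare responses carry the comparator's advantage, the tests usually fail, so the algorithm need not be good with high probability. We show that its shortfall is at most linear in a measure $\zeta$ of the upper tail. The runs on which the tests succeed *beat* the comparator and contribute a gain of order $\zeta^k$, which pays for that shortfall.

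## 5 Conclusion

For a known error bound and a hard budget, we have determined the worst-case cost of monotone scaling up to universal constants. We have not optimized these constants or run experiments. Two directions remain open.

- *Random budgets.* Our lower bound uses a hard cap. An algorithm charged only for its expected cost could seek corroboration only after seeing a promising candidate.
- *Structured errors.* Our hard instances let rare high scores be entirely wrong. Assumptions that exclude this may lower the price.

## A Proofs from Section 2

Expectations of functions of a response are under $\pi_{\rm ref}$. Let $\bar r=\operatorname{ess\,sup}\hat r$ and
$$\beta(\lambda)=\mathbb E(\hat r-\lambda)_+,\qquad\sigma^2(\lambda)=\mathbb E(\hat r-\lambda)_+^2.$$
The map $\lambda\mapsto1/\beta(\lambda)$ is an increasing bijection from $(-\infty,\bar r)$ to $(0,\infty)$, with inverse $a\mapsto\lambda_a$. Both maps are locally Lipschitz.

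Write $w_a=\pi_a/\pi_{\rm ref}$, $J(a)=J(\pi_a)$ and
$$\hat J(a)=\mathbb E_{\pi_a}\hat r=\lambda_a+a\sigma^2(\lambda_a)\qquad(a>0),$$
with $\hat J(0)=\mathbb E\hat r$. Both $J$ and $\hat J$ are continuous on $[0,\infty)$ and locally Lipschitz on $(0,\infty)$. As $a\to\infty$, we have $\hat J(a)\to\bar r$ and $V(a)\le(\bar r-\lambda_a)^2\to0$. In particular, $a_\varepsilon<\infty$.

**Lemma A.1.** The function $V$ is nonincreasing, and $V(a)\ge\sigma^2(t)$ whenever $t\ge\hat J(a)$. Almost everywhere, $\hat J'=V$ and $J'\ge V-\varepsilon\sqrt V$. Consequently
$$F(a):=J(a)+\tfrac{\varepsilon^2}4(a-a_\varepsilon)_+$$
is nondecreasing.

**Proof.** Monotonicity of $V$ follows from its definition. Put $\lambda=\lambda_a$ and $q=\Pr(\hat r>\lambda)$. The minimizer in the definition of $V(a)$ is $m=\lambda+\beta/q$. Since $\beta^2\le q\sigma^2$, we have $\lambda<m\le\hat J(a)$. This gives $V(a)\ge\sigma^2(t)$ for $t\ge\hat J(a)$.

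For bounded $f$, differentiate $\mathbb E[f(\hat r-\lambda)_+]/\beta(\lambda)$ and use $da/d\lambda=q/\beta^2$. Almost everywhere,
$$\tfrac d{da}\mathbb E_{\pi_a}f=\mathbb E\big[f\,(\hat r-m)\mathbf 1\{\hat r>\lambda\}\big].$$
Taking $f=\hat r$ gives $\hat J'=V$. Taking $f=r^\star-\hat r$ and applying Cauchy–Schwarz gives the bound on $J'$. Finally, $V-\varepsilon\sqrt V$ is nonnegative for $a<a_\varepsilon$ and is always at least $-\varepsilon^2/4$. ∎

Fix a comparator with $\mathcal C^{\pi^\star}\le C$ and put $B=\mathbb E_{\pi^\star}\hat r\le\bar r$. By Cauchy–Schwarz, $J(\pi^\star)\le B+\eta$.

**Lemma A.2.**

1. $\sigma(t)\ge(B-t)_+/\sqrt C$ for all $t$.
2. If $a>0$ and $\hat J(a)\le B$, then $a\sigma(\lambda_a)\le\sqrt C$, $\ a(B-\lambda_a)\le C$ and $J(a)\ge\hat J(a)-\eta$.
3. $F(a)\ge B-\eta-(B-\hat J(a))_+$ for all $a\ge0$.

**Proof.** For part 1, $B-t\le\mathbb E_{\pi^\star}(\hat r-t)_+\le\sqrt C\sigma(t)$.

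For part 2, the chain $a\sigma^2(\lambda_a)\le B-\lambda_a\le\sqrt C\sigma(\lambda_a)$ gives the first two claims. The third follows because $\mathcal C^{\pi_a}=a^2\sigma^2(\lambda_a)\le C$.

For part 3, note that $J(0)\ge\hat J(0)-\eta$. Together with part 2, this covers $\hat J(a)\le B$. Otherwise use $F(a)\ge J(a')$, where $a'$ is the least amplitude with $\hat J(a')\ge B$. ∎

**Proof of Proposition 2.2.** On $[0,a_\varepsilon]$ we have $J=F$, which is nondecreasing. For $a>a_\varepsilon$,
$$\varepsilon^2>V(a)\ge\sigma^2(\hat J(a))\ge(B-\hat J(a))_+^2/C.$$
By continuity, $\hat J(a_\varepsilon)\ge B-\eta$. Lemma A.2(3) then gives $J(a_\varepsilon)\ge B-2\eta\ge J(\pi^\star)-3\eta$. ∎

## B Proofs from Section 3

### B.1 Proof of Theorem 3.1

Let $\pi_{\rm ref}$ be uniform on $[M]$, where $M\to\infty$ with all other parameters fixed. Let $S$ contain each response independently with probability $p$. Set
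$$\hat r=(1+\mathbf 1_S)/2,\qquad r^\pm=(1\pm\mathbf 1_S)/2,\qquad G(p)=\Pr(\text{output}\in S)-p.$$

**Step 1: $G$ is a smooth polynomial.** Modify the algorithm so that it also evaluates its output, never repeats an evaluation, and makes exactly $n=N+1$ evaluations. Given its internal randomness, the answers are $n$ independent Bernoulli$(p)$ bits. These bits determine whether the output lies in $S$. Hence
$$G(p)=\sum_{i=0}^nd_i\binom nip^i(1-p)^{n-i},\qquad|d_i|\le1,\qquad G(0)=0.$$
Differentiation in this basis takes differences of adjacent coefficients and multiplies by at most $n$. Thus $|G^{(k)}|\le(4N)^k$ on $[0,1]$.

**Step 2: $G$ is small near zero.** If $|S|/M\le\varepsilon^2$, both $r^+$ and $r^-$ are permitted true rewards. Harmlessness for both gives
$$\big|\Pr(\text{output}\in S\mid S)-|S|/M\big|\le2h.$$
For $p\le\varepsilon^2/2$, Chebyshev's inequality gives $\Pr(|S|/M>\varepsilon^2)\le2/(M\varepsilon^2)$. So $|G|\le3h$ on $[0,\varepsilon^2/2]$ for large $M$.

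**Step 3: extrapolation.** For every $k\ge1$ and $p\in[\varepsilon^2/2,1]$, we claim
$$|G(p)|\le3h\,(4ep/\varepsilon^2)^{k-1}\mathbf 1\{k\ge2\}+(4eNp/k)^k.\tag{1}$$
For $k=1$, use $G(0)=0$ and Step 1. For $k\ge2$, interpolate $G$ at the nodes $is$, $0\le i<k$, where $s=\varepsilon^2/(2(k-1))$. The absolute values of the Lagrange basis polynomials at $p$ sum to at most
$$\sum_{i=0}^{k-1}\frac{(p/s)^{k-1}}{i!\,(k-1-i)!}=\frac{(2p/s)^{k-1}}{(k-1)!}\le(4ep/\varepsilon^2)^{k-1}.$$
The interpolation remainder is at most $(4Np)^k/k!$. This proves (1).

**Step 4: the comparator.** Set $\gamma=200^{-2}$, $p=\gamma\Delta^2/C$ and $g=\sqrt{Cp}/2=\Delta/400$. Write $\hat p=|S|/M$. Let $\pi^\star$ spread mass $\hat p+g$ uniformly on $S$ and the rest uniformly off $S$. With probability tending to one, this is a policy with coverage
$$1+\frac{g^2}{\hat p(1-\hat p)}\le1+\frac C2\le C.$$
Take $r^\star=r^+$. Averaging over $S$ shows that some instance has regret at least $(g-G(p))/2-o(1)$.

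Suppose first that $p\ge\varepsilon^2/2$. For every $l$, the inequality $\Delta\le\delta_l$ is equivalent to
$$\big(\Delta^2/(Cp_l)\big)^l\le\Delta.\tag{2}$$
Let $k$ be the least index with $p_k=k/N$. If $k\ge2$, then $p_{k-1}=\varepsilon^2h^{-1/(k-1)}$. Apply (2) with $l=k-1$ to the first term of (1), and with $l=k$ to the second. This gives
$$|G(p)|\le3(4e\gamma)^{k-1}\Delta\,\mathbf 1\{k\ge2\}+(4e\gamma)^k\Delta\le16e\gamma\Delta\le g/2.$$
The regret is therefore at least $g/4-o(1)$.

If instead $p<\varepsilon^2/2$, replace $\hat r$ by the constant $1/2$. The error bound still holds with probability tending to one. The output is now independent of $S$, so the same comparator gives regret $g/2-o(1)$. ∎

### B.2 Proof of Corollary 3.2

A $0$-harmless algorithm is $h$-harmless for every $h>0$. For fixed $N$, we have $\Delta=1$ once $h$ is small enough. This proves the first claim.

For the others we may assume $h\le\eta$. For small $\varepsilon$, Theorem 3.1 yields $k$ with $\delta_k\le L\eta$, where $L\ge2$ depends only on $K$. Rearranging,
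$$L^{2k-1}\ge\eta/h,\qquad N\ge k\,\eta^{1/k}/(L\varepsilon)^2.$$
If $N=o(\varepsilon^{-3/2})$, the second inequality forces $k=1$, and the first gives $h\ge\eta/L$. If $h=o(\varepsilon)$, then $k\to\infty$, which gives part 2. If $h\le\varepsilon^2$, then $\eta\ge\sqrt h$. Hence $k\ge\ln(1/h)/(4\ln L)$ and $\eta^{1/k}\ge L^{-2}$, which gives part 3. ∎

## C Proofs from Section 4

We first analyze one call to `Stage`$(b,k)$. Both $n$ and $\Pi$ are nonincreasing, so every threshold below an admissible one is admissible.

### C.1 Exact Sampling and Overshoot

**Lemma C.1.** Almost surely, some candidate has $Z_i>\Lambda$, and $\Lambda=\lambda_A$ for some $A\in[0,\infty)$. Given $A$, the returned response has law $\pi_A$.

**Proof.** For $\lambda<1$,
$$\Pr(Z_i>\lambda\mid y_i)=(\hat r(y_i)-\lambda)_+/(1-\lambda).$$
So $y_i$ has law $\pi_a$ given $Z_i>\lambda_a$. Also, $Z_i$ has no atoms below $1$.

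Condition on the test batches. Let $\ell_1=-\infty$, and for $m\ge2$ let
$$\ell_m=\sup\{\lambda<1:(1-\lambda)m\Pi(\lambda)\ge2\}<1.$$
We can compute $\Lambda$ by an upward sweep that starts at $\lambda=-\infty$ with all $b$ candidates. When $m$ candidates remain, stop if $\ell_m\le\lambda$. Otherwise:

- If all remaining $Z_i$ exceed $\ell_m$, set $\lambda=\ell_m$ and stop.
- If not, set $\lambda$ to the smallest remaining $Z_i$, discard that candidate and continue.

The sweep ends at $\Lambda$ with at least one survivor. Since $Z_i\le\hat r(y_i)$, we have $\Lambda<\bar r$.

Each step conditions either on all remaining values exceeding a given level, or on the index and value of their minimum. In both cases the survivors remain independent, each with the law of $(y,Z)$ given $Z>\lambda$. ∎

**Lemma C.2.** $\ \frac{\varepsilon^2}4\,\mathbb E(A-a_\varepsilon)_+\le\frac18(4b\varepsilon^2)^k$.

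**Proof.** Using the population minimizer $m$ in $Q_l$ gives $\mathbb EQ_l(\lambda_a)\le bV(a)$. For $a>a_\varepsilon$, independence of the batches yields
$$\mathbb E\,\Pi(\lambda_a)\le\binom{2j}j(b\varepsilon^2)^j\le(4b\varepsilon^2)^j.$$
By monotone convergence, the same bound holds for $\Pi_0=\sup_{a>a_\varepsilon}\Pi(\lambda_a)$.

The count $n=n(\lambda_a)$ is binomial with mean $\mu_a=b/(a(1-\lambda_a))$, and it is independent of the tests. If $A>a>a_\varepsilon$, then $\lambda_a$ is admissible, so
$$n(n-1)\ge n^2/2\ge2/((1-\lambda_a)\Pi_0)^2.$$
Since $\mathbb E[n(n-1)]\le\mu_a^2$, Markov's inequality gives
$$\Pr(A>a\mid\text{tests})\le\min\{1,(b\Pi_0/a)^2\}.$$
Integrating over $a$ gives $\mathbb E(A-a_\varepsilon)_+\le2b\,\mathbb E\Pi_0$. ∎

### C.2 Regret of One Stage

**Lemma C.3.** Let $b\ge8C$ be even, and put $\tau=(C/b)^{1/(2k-1)}$ and $\delta=\tau^k$. If $b\varepsilon^2\le\tau$, then $\eta\le\delta$ and $J(\pi^\star)-\mathbb EF(A)\lesssim\delta$.

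**Proof.** We have
$$\tau\le1,\qquad b\delta/C=\tau^{-j},\qquad b\delta^2/C=\tau,\qquad\eta^2=(C/b)\,b\varepsilon^2\le\delta^2.$$
If $\hat J(0)\ge B$, Lemma A.2(3) finishes the proof, so assume $\hat J(0)<B$. Define
$$D=(B-\hat J(A))_+,\qquad\zeta=\mathbb E\max_{i\le b}(\hat r(y_i)-B)_+^2,\qquad\kappa=\zeta/\tau.$$
We use three elementary facts.

**(a)** We have $\mu_a\ge\frac b2\min\{1/a,1\}$. This is immediate when $\lambda_a\ge-1$, and otherwise it follows from $1/a\ge-\lambda_a$. By the Chernoff bound, $n(\lambda_a)\ge\mu_a/2$ with probability at least $1-e^{-\mu_a/8}$. If this happens, $\mu_a\ge4$ and $\Pi(\lambda_a)\ge4a/b$, then $\lambda_a$ is admissible and $A\ge a$.

**(b)** For i.i.d. $W_i\ge0$, put $H(W)=b\,\mathbb E\min\{W/\tau,1\}$. Then
$$\Pr\Big(\sum_{i\le b}W_i<\tau\Big)\le e^{1-H(W)/2}.$$
This is Markov's inequality for $\exp(-\sum_i\min\{W_i/\tau,1\})$, with $e^{-x}\le1-x/2$ on $[0,1]$.

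**(c)** For the same variables,
$$b\,\mathbb EW\le\tau H(W)+(1+H(W))\,\mathbb E\max_iW_i.$$
Values at most $\tau$ contribute at most $\tau H(W)$ to the left side. The maximum is at least the average of the values above $\tau$. By Jensen's inequality, this average (zero if there are none) has expectation at least $b\,\mathbb E[W;W>\tau]/(1+b\Pr(W>\tau))$. Finally, $b\Pr(W>\tau)\le H(W)$.

**Step 1: the shortfall.** Let $v_0=4$ if $k=1$, and $v_0=4+2\kappa$ otherwise. We claim that
$$\Pr(D>2v\delta)\le12e^{-v/8}\qquad(v\ge v_0).\tag{3}$$
Put $u=v\delta$. We may assume $\hat J(0)<B-2u$, since otherwise the event is empty. Choose $a$ with $\hat J(a)=B-2u$, and put $\lambda=\lambda_a$ and $t=B-u\in[0,1]$. It suffices to bound $\Pr(A<a)$.

Lemma A.2(2) gives $1/a\ge2u/C$. Hence $\mu_a\ge bu/C\ge v$ and $4a/b\le2\tau^j/v\le\tau^j$. By (a), outside an event of probability $e^{-v/8}$, we only need $j$ batches with $Q_l(\lambda)\ge\tau$. This settles $k=1$.

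For $k\ge2$, set
$$X=(\hat r-t)_+,\qquad Y=(t-\hat r)_+\mathbf 1\{\hat r>\lambda\}.$$
Both lie in $[0,1]$. Considering $m\le t$ and $m\ge t$ separately gives
$$Q_l(\lambda)\ge\min\Big\{\sum X_i^2,\ \sum Y_i^2\Big\},$$
where the sums run over batch $l$. We show that $H(Y^2)$ and $H(X^2)$ are both at least $v/2$.

*Lower side.* We have $\mathbb E[w_aY]\ge t-\hat J(a)=u$. Where $Y>0$, we have $w_a\le a(B-\lambda)\le C$. Since $Y^2\ge2u(Y-u/2)$ and $Y\le1$,
$$\min\{Y^2/\tau,1\}\ge\min\{2u/\tau,1\}\,(Y-u/2).$$
Multiplying by $bw_a/C$ and taking expectations gives
$$H(Y^2)\ge\frac bC\min\{u^2/\tau,\ u/2\}=\min\{v^2,\ v\tau^{-j}/2\}\ge v/2.$$

*Upper side.* By Lemma A.2(1), $H(X^2)\ge b\,\mathbb EX^2\ge v^2\tau$. Suppose that $H(X^2)<v/2$. Then $v\tau<1/2$, so $u=v\tau^k\le\tau/2$. It follows that
$$\mathbb E\max_iX_i^2\le2\zeta+2u^2\le2\zeta+\tau/2.$$
Fact (c) now gives $v^2\tau\le v\tau/2+v(2\zeta+\tau/2)$. Thus $v\le1+2\kappa$, a contradiction.

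By (b), each batch has $Q_l(\lambda)<\tau$ with probability at most $2e^{1-v/4}$. By Markov's inequality, more than half of them do so with probability at most $4e^{1-v/4}$. This proves (3), and integration gives
$$\mathbb ED\le2\delta(v_0+96).\tag{4}$$
With Lemma A.2(3), this proves the lemma when $k=1$ or $\kappa<16$.

**Step 2: the gain available beyond the comparator.** Now let $k\ge2$ and $\kappa\ge16$. Put $\rho=\sqrt\zeta\le1$ and redefine $t=B+\rho/2$. Minkowski's inequality gives
$$\mathbb E\max_{i\le b}(\hat r(y_i)-t)_+^2\ge\zeta/4,\qquad\text{so}\qquad\sigma^2(t)\ge\frac\zeta{4b}\ge\frac{4\tau}b\ge4\varepsilon^2.\tag{5}$$
In particular, $t<\bar r$. Choose $a_0<a_1$ with $\hat J(a_0)=B$ and $\hat J(a_1)=B+\rho/4$.

On $[a_0,a_1]$, Lemma A.1 and (5) give $J'\ge\hat J'/2\ge\zeta/(8b)$. Also $J(a_0)\ge B-\eta$, so $J(a_1)\ge B-\eta+\zeta/8$. Therefore
$$J(\min\{\alpha,a_1\})\ge B-\eta+\frac\zeta{8b}(\alpha-a_0)\qquad(a_0\le\alpha\le b).\tag{6}$$
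Lemma A.2(2) and (5) also give
$$a_0\le\sqrt C/\sigma(t)\le b\tau^j/2.\tag{7}$$

**Step 3: the tests support this gain often enough.** Put $\lambda=\lambda_{a_1}$, $d=t-\lambda$ and $q=\Pr(\lambda<\hat r\le t)$. We claim $q\ge1/(4b)$. We have $a_1\le d/\sigma^2(\lambda)$ and
$$\rho/4\le\mathbb E[w_{a_1}(t-\hat r)_+].$$

- If $d\le\rho$, then $a_1\le4bd/\zeta$ by (5). The right side is at most $qa_1d^2/4\le qb\rho$, so $q\ge1/(4b)$.
- If $d>\rho$, then $B-\lambda\ge d/2$, so $\sigma^2(\lambda)\ge d^2/(4C)$. Hence $w_{a_1}\le4C$ on $\{\hat r\le t\}$, and $q\ge\rho/(16C)$. The claim follows from $\rho\ge4\sqrt\tau\ge4C/b$.

Split a test batch into halves. The first half contains a score in $(\lambda,t]$ with probability at least $1-e^{-1/8}\ge1/9$. On that event, $\min\{Q_l(\lambda),1\}$ is at least half the largest value of $(\hat r-t)_+^2$ in the second half. By (5), that largest value has mean at least $\zeta/8$. So $\mathbb E\min\{Q_l(\lambda),1\}\ge\zeta/144$. Using the first $j$ batches, $P:=\Pi(\lambda)$ satisfies
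$$\mathbb EP\ge(\zeta/144)^j.\tag{8}$$

**Step 4: the gain pays for the shortfall.** Condition on the tests and put $\alpha=bP/8$. If $P>0$, the amplitude $a=\min\{\alpha,a_1\}$ has $\mu_a\ge4$ and $\Pi(\lambda_a)\ge P\ge4a/b$. By (a), the event $E=\{A\ge a\}$ has conditional probability at least $1/3$. This is trivial if $P=0$.

Lemma A.2(3), inequality (6) and monotonicity of $F$ give, in every case,
$$F(A)\ge B-\eta-D+\frac\zeta{8b}(\alpha\mathbf 1_E-a_0).$$
Take expectations and apply (4), (7) and (8):
$$B-\eta-\mathbb EF(A)\le\delta\big(200+5\kappa-(\kappa/192)^k\big).$$
The bracket is at most $1160$ when $\kappa\le192$. Otherwise it is at most $200+5\kappa-(\kappa/192)^2$, which is bounded above by a universal constant. Since $J(\pi^\star)\le B+\eta$ and $\eta\le\delta$, the lemma follows. ∎

### C.3 Proof of Theorem 4.1

Use the same stages for all budgets, and let $A_N$ be the largest amplitude obtained within budget $N$. Then $A_N$ is nondecreasing in $N$. By independence of the stages and Lemma C.1, $J(\hat\pi_N)=\mathbb EJ(A_N)$.

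**Monotonicity.** A stage of order $k$ has $(4b\varepsilon^2)^k\le2^{-k}h$. Batch sizes double, so these quantities sum to at most $2^{1-k}h$ over all stages of order $k$. Lemma C.2 gives
$$\tfrac{\varepsilon^2}4\,\mathbb E(A_N-a_\varepsilon)_+\le\tfrac18\sum_{k\ge1}2^{1-k}h\le h.$$
For $N\le N'$, Lemma A.1 now yields
$$J(\hat\pi_{N'})\ge\mathbb EF(A_{N'})-h\ge\mathbb EF(A_N)-h\ge J(\hat\pi_N)-h.\tag{9}$$

**Regret.** The regret is at most $1$, so it suffices to bound it by $O(\delta_k)$ for each $k$ with $Cp_k\le1/128$. Let $b$ be the largest power of two not exceeding $1/(8p_k)$. Then
$$b\ge1/(16p_k)\ge8C,\qquad(8b\varepsilon^2)^k\le h,\qquad4kb\le N.$$
So stage $b$ exists and has order $k'\le k$. Earlier stages have no larger order, so stage $b$ is completed within $4kb\le N$ queries.

Put $\tau=(C/b)^{1/(2k'-1)}$. Since
$$(b\varepsilon^2)^{2k'}\le h^2\le\eta^2=\tau^{2k'-1}\,b\varepsilon^2,$$
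we have $b\varepsilon^2\le\tau$, and Lemma C.3 applies to this stage. Its amplitude is at most $A_N$. Using the first inequality of (9) and $h\le\eta\le\tau^{k'}$, we obtain
$$J(\pi^\star)-J(\hat\pi_N)\lesssim(C/b)^{\frac{k'}{2k'-1}}\le(C/b)^{\frac k{2k-1}}\le16\,\delta_k.\qquad∎$$
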